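\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{The Cost of Hidden Interactions in Additive Models with Unknown Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive models with a neural network link, $g(f_1(x_1)+\cdots+f_s(x_s))$, have been proposed as a way to learn interactions without modelling them explicitly. We ask how large the link must be to do so. For targets of H\"older smoothness $1\le\beta<s$, we prove that error $\varepsilon$ requires of order $\varepsilon^{-(s-1+1/\beta)}$ polynomial pieces in the link, even if the components are arbitrary measurable functions. B-spline components and a single hidden layer of ReLU$^r$ units with $r+1\ge\beta$ attain this order. Tensor product splines need only $\varepsilon^{-s/\beta}$ coefficients: in effect, the link profits from smoothness beyond Lipschitz in just one of the $s$ directions. The exponent remains sharp at $\beta=s$, and for larger $\beta\le r+1$ we determine it to within one. We also give a polynomial with only pairwise interactions that needs at least of order $\varepsilon^{-(s-2)}$ units. Finally, the known failure of a one-term Kolmogorov--Arnold representation to pass higher smoothness to its outer function is shown to be unavoidable.
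\end{abstract}

\section{Introduction}

Generalized additive models \cite{HT} describe a response through univariate component functions and one link function. They are easy to interpret, and they can be estimated at one-dimensional rates. When the link is learned from the data, the regression function takes the form
\begin{equation}\label{model}
g\big(f_1(x_1)+\cdots+f_s(x_s)\big).
\end{equation}
Horowitz and Mammen \cite{HM} obtained optimal estimation rates for this model. Baraud and Birg\'e \cite{BB} gave adaptive estimators, and Schmidt-Hieber \cite{SH20} treated it with deep networks. These rates concern targets that already have the form \eqref{model}, or are close to it.

Yuan et al.\ \cite{Yuan} proposed the model GSAMUL, with sparse B-spline components and a multilayer perceptron as the link. One advantage claimed for it is that the link picks up interactions among the selected variables. However, the interactions in a data set have no reason to be of the form \eqref{model}. This raises a question that does not appear to have been studied: \emph{how many hidden units does the link need to capture a general smooth interaction, if the components are chosen as well as possible?}

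In approximation theory, functions of the form \eqref{model} are called nomographic. Buck \cite{Buck} proved that those with continuous $g$ and $f_j$ are nowhere dense in the uniform norm. Limmer et al.\ \cite{LMS} gave an algorithm for nomographic approximation with a monotone link. In $L^q$ with $q<\infty$, the model is universal. Shen et al.\ \cite{SYZ} and Schmidt-Hieber \cite{SH21} use the additive part to number small cubes and let a univariate network look up the value on each cube. For smoothness $\beta\le1$, this gives error $\varepsilon$ with $\varepsilon^{-s/\beta}$ linear pieces. Schmidt-Hieber observed that his construction does not transfer smoothness $\beta>1$. However, his components are fixed, so the observation leaves open whether components fitted to the target do better.

Known lower bounds do not settle the matter. The bounds by parameter counting for sums of ridge functions \cite{Maiorov}, ReLU networks \cite{Yarotsky} and spline Kolmogorov--Arnold networks \cite{Ni} have size exponents proportional to $1/\beta$. General ReLU networks do profit from smoothness in this way, and their exact rate is now known \cite{Nagler}. We show that model \eqref{model} does not.

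This paper makes three contributions:
\begin{itemize}
\item Construction: A link with $O(\varepsilon^{-(s-1+1/\beta)})$ units suffices, within the architecture of GSAMUL (Theorem \ref{upper}). For $\beta>1$ this improves on the $\varepsilon^{-s}$ pieces of the cube-numbering method.
\item Optimality: For $1\le\beta<s$ this order is necessary, with no logarithmic loss and no restriction on the components (Theorem \ref{lower}). For every $\beta\ge1$, the exponent is at least $s-2+1/\beta$ (Theorem \ref{allbeta}).
\item Applications: For $1\le\beta<s$ we find the order of the total variation that any link must have, which covers sigmoid networks. We also give an explicit hard polynomial and a sharp limit on the regularity of outer functions (Theorems \ref{variation} and \ref{KA}).
\end{itemize}

\section{Additive model with a network link}

\subsection{Problem formulation}

Let $s\ge2$ be the number of informative variables and $\Omega=[0,1]^s$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. For $\beta\ge1$ put $b=\lceil\beta\rceil-1$. Let $\|F\|_{(\beta)}$ be the maximum of the sup norms of the derivatives of $F$ of order at most $b$ and the $(\beta-b)$-H\"older constants of those of order $b$. Its unit ball is $\cH^\beta$.

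A function is \emph{additive} if it equals $\sum_jf_j(x_j)$ with real Borel functions $f_j$. For a class $\mathcal G$ of links and $1\le q<\infty$, define
\begin{align*}
\cE_q(F,\mathcal G)&=\inf\{\|F-g\circ f\|_q: g\in\mathcal G,\ f\text{ additive}\},\\
\cE_q(\cH^\beta,\mathcal G)&=\sup\{\cE_q(F,\mathcal G):F\in\cH^\beta\}.
\end{align*}
Both $f$ and $g$ may depend on $F$. Under a uniform design, $\cE_2(F,\mathcal G)^2$ is the least excess squared risk that the model can reach with any training method and any amount of data.

Positive constants $c,C$ may depend on $s,\beta,q$, on polynomial degrees and on fixed auxiliary parameters. They never depend on the size of the link or on a grid.

\subsection{Link classes and the resulting rate}

For integers $m,r\ge1$, let $\cP_{m,r}$ consist of the functions $g$ for which $\R$ can be partitioned into at most $m$ intervals, on each of which $g$ is a polynomial of degree at most $r$. A network
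\begin{equation}\label{net}
g(t)=a_0+\sum_{l=1}^Ma_l\,\sigma(w_lt-b_l)
\end{equation}
with the ReLU$^r$ activation $\sigma(t)=t_+^r$ lies in $\cP_{M+1,r}$. A deep ReLU link with hidden widths $M_1,M_2,\dots$ lies in $\cP_{m,1}$ for $m=\prod_l(M_l+1)$.

Let $\cV_v$ be the class of links with total variation $V(g)\le v$. If $\sigma$ is monotone and bounded, then \eqref{net} has $V(g)\le V(\sigma)\sum_{l\ge1}|a_l|$, whatever its width.

Theorems \ref{upper} and \ref{lower} together give our main result: for $1\le\beta<s$ and $\beta\le r+1$,
\begin{equation}\label{main}
\cE_q(\cH^\beta,\cP_{m,r})\asymp m^{-1/(s-1+1/\beta)}.
\end{equation}

\begin{table}[t]
\centering\footnotesize
\caption{Worst-case size for error $\varepsilon$ on $\cH^\beta$, for $1\le\beta<s$ and $\beta\le r+1$.}\label{tab}
\renewcommand\arraystretch{1.4}
\begin{tabular}{ll}\hline
Method & Coefficients or link pieces\\\hline
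Tensor product splines \cite{DL} & $O(\varepsilon^{-s/\beta})$\\
Cube numbering \cite{SYZ,SH21} & $O(\varepsilon^{-s})$\\
Spline components (Theorem \ref{upper}) & $O(\varepsilon^{-(s-1+1/\beta)})$\\
Any components (Theorem \ref{lower}) & at least $c\,\varepsilon^{-(s-1+1/\beta)}$\\\hline
\end{tabular}
\end{table}

\begin{remark}
Table \ref{tab} compares \eqref{main} with related methods. For twice differentiable targets in ten variables, a shallow ReLU link needs of order $\varepsilon^{-9.5}$ units, while tensor product splines use $O(\varepsilon^{-5})$ coefficients.
\end{remark}

\begin{remark}
Extra variables cannot help. If the model uses $p>s$ independent uniform inputs, we can freeze the irrelevant ones at a value where the error is at most its average. The lower bounds also hold for any design whose density is bounded below.
\end{remark}

\begin{remark}
The difficulty in the lower bound is that fitted components may send many points of a level set of $F$ to the same index value, so that these points share a unit. This happens when $F$ has the form \eqref{model}. Lemma \ref{flat} shows that, for a suitable random target, no additive function achieves much sharing at any distance.
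\end{remark}

\section{Construction of the approximant}

We adapt the numbering idea of \cite{SYZ,SH21}. The additive part will number thin rods instead of cubes, and the link will be a spline along each rod.

\begin{theorem}\label{upper}
Let $1\le\beta\le r+1$ and $1\le q<\infty$, and fix a degree $\ell\ge1$. For $F\in\cH^\beta$ and integers $n\ge1$, $d\ge n^{q+1}$, there are splines $f_j$ of degree $\ell$ with knots in $d^{-1}\Z$ and a ReLU$^r$ network \eqref{net} such that
\begin{gather*}
\|F-g\circ f\|_q\le C/n,\\
M\le Cn^{s-1+1/\beta},\qquad V(g)\le Cn^{s-1}.
\end{gather*}
\end{theorem}

\pf Let $S_r$ be the cardinal B-spline of degree $r$, supported on $[0,r+1]$.

\emph{Step 1: the link.} Put $k=\lceil n^{1/\beta}\rceil+2r$. Let $a=(a_2,\dots,a_s)\in\{0,\dots,n-1\}^{s-1}$. By the Jackson estimate for splines \cite{DL}, there is
\[
h_a(t)=\sum_{l=-r}^{k-1}c_lS_r(kt-l)
\]
with $|h_a(t)-F(t,a/n)|\le Ck^{-\beta}$ on $[0,1]$. On each knot interval in $[0,1]$, $h_a$ is within $C/k$ of a constant in $[-1,1]$. The $r+1$ B-splines active there sum to one and form a basis of the polynomials of degree at most $r$. Hence their coefficients are within $C/k$ of that constant. Thus the $c_l$ are bounded and consecutive ones differ by at most $C/k$, so $\sup|h_a|+V(h_a)\le C$.

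The function $h_a$ vanishes outside $(-1/2,3/2)$ and is a combination of the $k+2r+1$ units $(t-l/k)_+^r$, $-r\le l\le k+r$. Set
\[
g(t)=\sum_ah_a\Big(t-2\sum_{j=2}^sn^{j-2}a_j\Big).
\]
At most one summand is nonzero at any point. So $|g|\le C$, and the bounds on $M$ and $V(g)$ hold.

\emph{Step 2: the components.} Let $f_1^0(t)=t$ and $f_j^0(t)=2n^{j-2}\lfloor nt\rfloor$ for $j\ge2$. For $x\in[0,1)^s$ and $a_j=\lfloor nx_j\rfloor$, we have $g(f^0(x))=h_a(x_1)$, which is within $C/n$ of $F(x)$. Now put
\[
f_j(t)=\sum_{l\in\Z}f_j^0\Big(\frac{l+(\ell+1)/2}{d}\Big)S_\ell(dt-l).
\]
This operator is local and reproduces affine functions. Hence $f_1=f_1^0$, and $f_j=f_j^0$ at distance more than $(\ell+1)/d$ from $n^{-1}\Z$. So $f=f^0$ outside a set of measure $Cn/d\le Cn^{-q}$. Since $F$ and $g$ are bounded, the error estimate follows. \epf

GSAMUL normalizes the spline coefficients to have norm one. This costs nothing, because the weights $w_l$ absorb the scale of $f$.

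\section{Lower bound analysis}

We sort the points of a grid by the value of $f$ and follow the resulting path. For a random target, most steps of every such path change the target appreciably. A long polynomial piece of the link must therefore serve points that are far apart. A fine random perturbation of the target then makes the values at those points incompatible with a polynomial.

We use Warren's bound \cite{Warren}, in the form that allows zero signs \cite{GJ}. It implies that $M\ge1$ real polynomials of degree at most $b\ge1$ in $\nu$ variables take at most
\begin{equation}\label{warren}
(8ebM)^\nu
\end{equation}
sign vectors in $\{-,0,+\}^M$. Counting signs is a standard route to approximation lower bounds \cite{Warren,Maiorov}. Here we apply it only to the values of the components, after the link has been eliminated.

\subsection{Random targets}

Fix a smooth $\chi:\R^s\to[0,1]$ with $\chi(y)=1$ for $|y|\le2$ and $\chi(y)=0$ for $|y|\ge3$. Put $\phi_0=\chi$ and $\phi_i(y)=y_i\chi(y)$ for $1\le i\le s$. For $k\in\D=\{1,2,4,\dots\}$, let
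\[
W_k(x)=\sum_{z\in\Z^s}\sum_{i=0}^s\xi_{k,z,i}\,\phi_i(kx-z),
\]
where all $\xi_{k,z,i}$ are independent and uniform on $[-1,1]$. There is $A\ge1$ such that every realization satisfies
\begin{equation}\label{norms}
\|W_k\|_\infty\le A,\qquad\|W_k\|_{(\beta)}\le Ck^\beta.
\end{equation}

For $x\ne x'$, $b\in\R$ and $t>0$, we have
\begin{equation}\label{anti1}
\PP\big(|W_k(x)-W_k(x')-b|\le t\big)\le\frac{10\,t}{\min(1,k|x-x'|)}.
\end{equation}
To prove this, it suffices to find one $\xi$ whose multiplier has modulus at least $\min(1,k|x-x'|)/10$, and to condition on the others. Take $z=\lfloor kx\rfloor$, $y=kx-z$, $y'=kx'-z$, and $i\ge1$ with $|y_i-y_i'|=|y-y'|$.
\begin{itemize}
\item If $|y-y'|\le1$, the multiplier of $\xi_{k,z,i}$ is $y_i-y'_i$.
\item If $\chi(y')\le0.9$, that of $\xi_{k,z,0}$ is at least $0.1$.
\item Otherwise $|y-y'|>1$ and $|y'|<3$, and that of $\xi_{k,z,i}$ has modulus at least $1-0.3$.
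\end{itemize}

Next, if $x^0,\dots,x^{r+1}$ have mutual distances at least $6/k$ and $\max_i|c_i|=1$, then
\begin{equation}\label{anti2}
\PP\Big(\Big|\sum_ic_iW_k(x^i)-b\Big|\le t\Big)\le t.
\end{equation}
Indeed, if $|c_i|=1$ and $z=\lfloor kx^i\rfloor$, the multiplier of $\xi_{k,z,0}$ is $c_i$.

A \emph{test} is an event of probability at most $\rho$ that is determined by the values of $W_k$ at no more than $R$ given points, its \emph{sites}. A \emph{list} is a family of at most $T$ tests, at most $\Delta$ of which have a site in any one cell $k^{-1}(z+[0,1)^s)$. Here $R$ and $\Delta$ are positive integers. The next lemma uses Janson's colouring argument \cite{Janson}.

\begin{lemma}\label{maximal}
Given $\Lambda$ lists, let $Z$ be the largest number of tests that occur within one list. Then
\[
\E Z\le2\rho T+13^sR\Delta\log\Lambda.
\]
\end{lemma}

\pf Two tests involve a common $\xi$ only if they have sites at distance less than $6/k$. Within a list, each test is in this relation with at most $\kappa=13^sR\Delta$ tests, itself included. Greedy colouring splits the list into $\kappa$ classes of independent tests. Let $Y_1,\dots,Y_\kappa$ count the occurrences in these classes. H\"older's inequality gives
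\[
\E e^{(Y_1+\cdots+Y_\kappa)/\kappa}\le\prod_i(\E e^{Y_i})^{1/\kappa}\le e^{2\rho T/\kappa}.
\]
Hence $e^{\E Z/\kappa}\le\E e^{Z/\kappa}\le\Lambda e^{2\rho T/\kappa}$. \epf

\subsection{Additive orders}

An additive $f$ orders a finite product set by increasing value, with ties broken lexicographically. We call this an \emph{additive order}, and we call two consecutive points a \emph{step}. Suppose that each factor of the set has $u$ elements. Then the order is determined by the signs of $u^{2s}$ linear forms in the $su$ component values. By \eqref{warren}, the number $\Lambda$ of additive orders satisfies
\begin{equation}\label{orders}
\log\Lambda\le Cu\log(2u).
\end{equation}
For $s=2$ this count is familiar from the problem of sorting $X+Y$ \cite{Fredman}.

Fix $1<\gamma<s$. For $n\in\D$ and $\tau\in[0,1)^s$, define
\begin{align*}
U&=\sum_{k\in\D}k^{-\gamma}W_k,\\
\Gamma_\tau&=\{(a+\tau)/n:a\in\{0,\dots,n-1\}^s\}.
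\end{align*}
Given $\delta>0$, a step $(x,x')$ is \emph{flat} if $|U(x)-U(x')|\le\delta/n$. Let $\Phi_{n,\tau}$ be the largest number of flat steps in any additive order on $\Gamma_\tau$.

\begin{lemma}\label{flat}
For every $\theta>0$ there are $\delta\in(0,1]$ and $k_0$ such that $\E\Phi_{n,\tau}\le\theta n^s$ for all $\tau$ and all $n\in\D$ with $n\ge k_0$.
\end{lemma}

\pf Put $\mu=(\gamma+s)/2$, $\lambda=(s-\gamma)/4$ and $\delta=k_0^{-\mu}$, where $k_0\in\D$ will be chosen last. Constants in this proof depend only on $s$ and $\gamma$. Every step has $N\le n|x-x'|<2N$ for one $N\in\D$ with $N<n$. Fix $N$, and let $\Phi^N$ be the largest number of flat steps of this length in any additive order.

\emph{Choice of a scale.} Let $u(k)=\min(n,4Nk)$. Let $k$ be the least element of $\D$ with $k\ge k_0$ and $k^\mu\ge u(k)$, and write $u=u(k)$. Since $n$ meets both conditions, $k\le n$. Moreover,
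\begin{equation}\label{scale}
N\le u\le k^\mu,\qquad\delta/u\le2^\mu k^{-\mu}.
\end{equation}
The last inequality is clear if $k=k_0$. Otherwise it follows from $u\ge u(k/2)>(k/2)^\mu$.

\emph{Thinning the grid.} Consider the integers $H=n/k$ and $w=u/k=\min(H,4N)$. For $\omega\in(\Z/H\Z)^s$, let $\Gamma^\omega$ consist of the points $(a+\tau)/n$ of $\Gamma_\tau$ such that, for all $j$,
\[
a_j\in\{\omega_j,\dots,\omega_j+w-1\}\pmod H.
\]
This is a product set with $u$ elements in each factor and at most $w^s$ points in each cell of side $1/k$.

If $\omega$ is uniform, a pair with $n|x-x'|<2N$ lies in $\Gamma^\omega$ with probability at least $(w/2H)^s=(u/2n)^s$. This is trivial if $w=H$. Otherwise $w=4N$, and in each coordinate at least $w-2N=w/2$ values of $\omega_j$ retain both points. A retained step is a step of the restricted order, which is again additive. Therefore
\begin{equation}\label{thin}
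\Phi^N\le(2n/u)^s\,H^{-s}\sum_\omega\Phi^N_\omega,
\end{equation}
where $\Phi_\omega^N$ is the largest number of flat steps of length at least $N/n$ in any additive order on $\Gamma^\omega$.

\emph{Counting.} Fix $\omega$ and condition on all $W_{k'}$ with $k'\ne k$. By \eqref{anti1}, flatness of a step of length at least $N/n$ is a test with $R=2$ and $\rho=40\delta k^\gamma/u$. Each additive order on $\Gamma^\omega$ gives a list with $T=u^s$ and $\Delta=2(u/k)^s$. Lemma \ref{maximal}, \eqref{orders} and \eqref{scale} yield
\begin{align*}
\E\Phi_\omega^N&\le Cu^s\big(\delta k^\gamma/u+k^{-s}u\log(2u)\big)\\
&\le Cu^s\big(k^{\gamma-\mu}+k^{\mu-s}\log(2k)\big)\le Cu^sk^{-\lambda}.
\end{align*}
Since $k\ge\max(k_0,N^{1/\mu})$, \eqref{thin} gives
\[
\E\Phi_{n,\tau}\le Cn^sk_0^{-\lambda/2}\sum_{N\in\D}N^{-\lambda/(2\mu)}.
\]
The series converges, so a large $k_0$ proves the lemma. \epf

\subsection{Eliminating the link}

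Fix $\beta\ge1$, $\delta\in(0,1]$ and $\theta=1/(100(r+2))$. Let $F_0$ be a function whose norm $\|F_0\|_{(\beta)}$ and Lipschitz constant are at most $L$. For $n\in\D$, let $k$ now be the least element of $\D$ with $Ak^{-\beta}\le\delta/(8n)$. Let $W_k'$ be a copy of $W_k$, independent of $U$, and put
\begin{equation}\label{setup}
\begin{gathered}
F=F_0+k^{-\beta}W_k',\qquad\eta=\theta k^{-\beta},\\
B=\lceil24Ln/(\delta k)\rceil+2.
\end{gathered}
\end{equation}
Then $\|F\|_{(\beta)}\le C$, $k\asymp n^{1/\beta}$, $\eta\asymp1/n$ and $B\asymp n^{1-1/\beta}$.

For distinct reals $t_0,\dots,t_{r+1}$, let $D_i=\prod_{l\ne i}(t_i-t_l)$. Let $D_*$ be the first $D_i$ of least modulus, and define rounded weights
\[
c_i=n^{-2}\lfloor n^2D_*/D_i\rfloor.
\]
They satisfy $\max_i|c_i|=1$. Given $f$, a tuple $(x^0,\dots,x^{r+1})$ is \emph{admissible} if its points have mutual distances at least $6/k$ and the values $t_i=f(x^i)$ are distinct. It is \emph{fitted} if it is admissible and
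\begin{equation}\label{fitted}
\Big|\sum_ic_iF(x^i)\Big|\le2(r+2)\eta.
\end{equation}
Neither notion refers to a link. For fixed $F_0$, a fixed admissible tuple and fixed weights, \eqref{anti2} shows that \eqref{fitted} is a test for $W_k'$ with $R=r+2$ and $\rho=2(r+2)\theta$.

\begin{lemma}\label{path}
Let $n$ be large enough that $(L+1)n^{-2}\le\eta$. Let $g\in\cP_{m,r}$ and $G=g\circ f$, and let $x^1,\dots,x^T\in\Omega$ satisfy $f(x^1)\le\dots\le f(x^T)$. Let $Z_1,Z_2,Z_3$ count the indices $t$ for which, respectively,
\begin{enumerate}
\item $|F(x^t)-G(x^t)|>\eta$;
\item $t<T$ and $|F_0(x^{t+1})-F_0(x^t)|\le\delta/n$;
\item $t+(r+1)B\le T$ and $(x^{t+iB})_{i=0}^{r+1}$ is fitted.
\end{enumerate}
Then $T\le r(r+1)mB+(5r+6)(Z_1+Z_2)+Z_3$.
\end{lemma}

\pf Call a point accurate if it is not counted by $Z_1$. At such a point $|F_0-G|\le Ak^{-\beta}+\eta\le\delta/(4n)$. Call a step good if its ends are accurate and it is not counted by $Z_2$. A good step changes $G$ by at least $\delta/(2n)$, and at most $2Z_1+Z_2$ steps are not good.

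Split $\R$ into at most $rm$ intervals on each of which $g$ is a monotone polynomial. We discard three kinds of index $t$.
\begin{itemize}
\item Those for which $t+(r+1)B>T$, or $f(x^t)$ and $f(x^{t+(r+1)B})$ lie in different intervals. There are at most $(r+1)B$ for each interval.
\item Those whose tuple $(x^{t+iB})_i$ contains an inaccurate point. There are at most $(r+2)Z_1$.
\item Those for which one of the $r+1$ stretches from $x^{t+iB}$ to $x^{t+(i+1)B}$ has fewer than $B/2$ good steps. A step lies in at most $B$ stretches of length $B$, so there are at most $2(2Z_1+Z_2)$ such stretches. They account for at most $2(r+1)(2Z_1+Z_2)$ indices.
\end{itemize}
It remains to show that the tuple of every other index is fitted.

Along its part of the path, $G$ is monotone. Hence the values of $G$ at any two points of the tuple differ by at least $B\delta/(4n)$, and the values of $f$ are distinct. The values of $F_0$ differ by at least $(B-2)\delta/(4n)\ge6L/k$, so the tuple is admissible. A divided difference of order $r+1$ annihilates polynomials of degree at most $r$, which means $\sum_iG(x^{t+iB})/D_i=0$. Consequently
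\[
\Big|\sum_ic_iF(x^{t+iB})\Big|\le(r+2)\big(\eta+n^{-2}\|F\|_\infty\big),
\]
and $\|F\|_\infty\le L+1$ gives \eqref{fitted}. \epf

\subsection{The lower bounds}

Since $\|\cdot\|_1\le\|\cdot\|_q$, it suffices to treat $q=1$.

\begin{theorem}\label{lower}
Let $1\le\beta<s$ and $r\ge1$. For all $m\ge1$,
\[
\cE_1(\cH^\beta,\cP_{m,r})\ge c\,m^{-1/(s-1+1/\beta)}.
\]
At $\beta=s$, for every $\zeta>0$,
\[
\cE_1(\cH^s,\cP_{m,r})\ge c_\zeta\,m^{-1/(s-1+1/s)-\zeta}.
\]
\end{theorem}

\pf Choose $\gamma\in(\beta,s)$. In \eqref{setup} take $F_0=U$, with $\delta$ from Lemma \ref{flat}. By \eqref{norms}, one constant $L$ works for all realizations. Given $f$, list $\Gamma_\tau$ in the order of $f$, and let $\Psi_\tau$ be the maximum of $Z_3$ over all additive $f$.

The order, the admissible tuples and their weights are determined by the signs of the following polynomials in the $sn$ component values: all differences $f(x)-f(x')$, and all $D_i-jn^{-2}D_l$ with $j\in\Z$, $|j|\le n^2$, formed for every $(r+2)$-tuple of grid points. There are at most $n^C$ of them, each of degree at most $r+1$. By \eqref{warren}, at most $\exp(Cn\log n)$ lists of tests \eqref{fitted} arise as $f$ varies.

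A grid point lies in at most $r+2$ tuples of a list. So we can take $T=n^s$ and $\Delta=(r+2)(n/\min(n,k))^s$. Conditionally on $U$, Lemma \ref{maximal} gives
\[
n^{-s}\E\Psi_\tau\le4(r+2)\theta+\frac{Cn\log n}{\min(n,k)^s}\le5(r+2)\theta
\]
for large $n$, because $k^s\asymp n^{s/\beta}$ and $\beta<s$.

Written in the indices $a$, these finitely many lists do not depend on $\tau$. Hence $\Psi_\tau$, like $\Phi_{n,\tau}$, is jointly measurable in $\tau$ and the random coefficients. By Lemma \ref{flat} and Fubini's theorem, some realization of $(U,W_k')$ satisfies
\[
\int\big((5r+6)\Phi_{n,\tau}+\Psi_\tau\big)\,d\tau\le10(r+2)\theta n^s=\frac{n^s}{10}.
\]
Fix it. For any additive $f$ and any $g\in\cP_{m,r}$, we have $Z_2\le\Phi_{n,\tau}$ and $Z_3\le\Psi_\tau$. Markov's inequality gives $\int Z_1\,d\tau\le n^s\|F-G\|_1/\eta$. Integrating Lemma \ref{path} over $\tau$, we obtain
\begin{equation}\label{final}
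\frac9{10}\le\frac{r(r+1)mB}{n^s}+(5r+6)\frac{\|F-G\|_1}{\eta}.
\end{equation}
As $n^s/B\asymp n^{s-1+1/\beta}$, we can choose a sufficiently large $n\asymp m^{1/(s-1+1/\beta)}$ in $\D$ for which the first term is at most $1/2$. Then $\|F-G\|_1\ge c/n$. The class $\cP_{m,r}$ is closed under scalar multiplication, so dividing $F$ by a constant proves the first claim.

For the endpoint, use this $F$ with some $\beta<s$ and delete the terms of $U$ with index above $k$. This changes $F$ uniformly by $O(k^{-\gamma})=o(k^{-\beta})$. For large $m$ the new function therefore still has approximation error at least $ck^{-\beta}$. By \eqref{norms}, its norm $\|\cdot\|_{(s)}$ is at most $Ck^{s-\beta}$. Hence
\[
\cE_1(\cH^s,\cP_{m,r})\ge ck^{-s}\ge c\,m^{-(s/\beta)/(s-1+1/\beta)}.
\]
Now take $\beta$ close to $s$. Small $m$ are covered by monotonicity in $m$. \epf

For smoother targets there are too many additive orders for this count. We avoid counting orders by following one path in each slice on which $x_1$ is constant. The base function is the polynomial
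\[
Q(x)=x_1x_2+x_1^2x_3+\cdots+x_1^{s-1}x_s.
\]

\begin{theorem}\label{allbeta}
For every $\beta\ge1$ and all $m,r\ge1$,
\[
\cE_1(\cH^\beta,\cP_{m,r})\ge c\,m^{-1/(s-2+1/\beta)}.
\]
\end{theorem}

\pf Write $x=(x_1,y)$. If $|y-y'|\ge1/n$, then $n(Q(\cdot,y)-Q(\cdot,y'))$ is a polynomial of degree less than $s$ with a coefficient of modulus at least one. Its sup norm on $[0,1]$ is therefore at least $c$. By Remez's inequality \cite{BE}, a polynomial of degree less than $s$ that is bounded by $\delta$ on a subset of $[0,1]$ of measure $\theta$ is bounded by $(4/\theta)^{s-1}\delta$ on $[0,1]$. So for every $\theta\in(0,1)$ there is $\delta\in(0,1]$, depending only on $s$ and $\theta$, with
\begin{equation}\label{remez}
\operatorname{meas}\{x_1:|Q(x_1,y)-Q(x_1,y')|\le\delta/n\}\le\theta.
\end{equation}

Use this $\delta$ and $F_0=Q$ in \eqref{setup}. Order each of the $n$ slices of $\Gamma_\tau$ by $f$, and apply Lemma \ref{path} to each with $T=n^{s-1}$. With $Z_1,Z_2,Z_3$ now summed over the slices,
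\[
n^s\le r(r+1)mBn+(5r+6)(Z_1+Z_2)+Z_3.
\]
Because $f$ is additive, the order of the points $y$, the admissible tuples and their weights do not depend on $x_1$. Integrating over $\tau_1$ first and using \eqref{remez}, we get
\begin{equation}\label{Qflat}
\int Z_2\,d\tau\le\theta n^s.
\end{equation}

Next consider grid points $y^0,\dots,y^{r+1}$ with mutual distances at least $6/k$, and weights $c_i\in n^{-2}\Z$ with $\max_i|c_i|=1$. They define a list of $n$ tests \eqref{fitted} at the points $(x_1,y^i)$, one test for each grid value of $x_1$. There are at most $n^C$ such lists, and $\Delta=n/\min(n,k)$. Let $\Psi'_\tau$ be the largest number of tests that occur within one list. Then $Z_3\le n^{s-1}\Psi'_\tau$ for every $f$. For large $n$, Lemma \ref{maximal} gives
\[
n^{-1}\E\Psi'_\tau\le4(r+2)\theta+\frac{C\log n}{\min(n,k)}\le5(r+2)\theta.
\]
Fix a realization with $\int\Psi'_\tau\,d\tau\le5(r+2)\theta n$. Then \eqref{final} holds with $n^{s-1}$ in place of $n^s$. We conclude as before, with $n\asymp m^{1/(s-2+1/\beta)}$. \epf

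\section{Applications}

\subsection{Links of bounded variation and an explicit target}

\begin{theorem}\label{variation}
Let $v,m\ge1$ and $1\le q<\infty$.

(a) If $1\le\beta<s$, then $\cE_q(\cH^\beta,\cV_v)\asymp v^{-1/(s-1)}$.

(b) If $s\ge3$, then $\cE_q(Q,\cV_v)\ge cv^{-1/(s-2)}$ and $\cE_q(Q,\cP_{m,r})\ge cm^{-1/(s-2)}$.
\end{theorem}

\pf (a) The upper bound follows from Theorem \ref{upper} with smoothness one. For the lower bound take $\gamma\in(\beta,s)$ and $\theta=1/8$ in Lemma \ref{flat}. For large $n\in\D$, fix a realization with $\int\Phi_{n,\tau}\,d\tau\le n^s/8$.

Suppose that $G=g\circ f$ satisfies $\|U-G\|_1\le\delta/(64n)$. The set where $|U-G|>\delta/(4n)$ has measure at most $1/16$. So for some $\tau$, at most $n^s/4$ steps in the order of $f$ are flat or have an end in this set. At least $n^s/2$ steps remain, and each changes $G$ by at least $\delta/(2n)$. Since $f$ is nondecreasing along the path, $V(g)\ge\delta n^{s-1}/4$. Now $U/L\in\cH^\beta$, and choosing $n\asymp v^{1/(s-1)}$ with $\delta n^{s-1}/4>Lv$ proves (a).

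(b) Argue in the same way on the slices, using \eqref{Qflat} with $\theta=1/8$. If $\|Q-G\|_1\le\delta/(64n)$, then for some $\tau$ at least $n^s/2$ steps change $G$ by at least $\delta/(2n)$. One slice contains $n^{s-1}/2$ of them, so $V(g)\ge\delta n^{s-2}/4$. This gives the first bound. For the second, clip $g\in\cP_{m,r}$ to $[0,s]$. The error does not increase, and the clipped link has variation at most $2srm$. \epf

By (a), a sigmoid link needs output weights of total size at least $c\,\varepsilon^{-(s-1)}$ in the worst case. By (b), the curse of dimensionality already appears for a fixed polynomial with $s-1$ monomials, each involving two variables. A model with explicit pairwise terms represents this polynomial exactly.

\subsection{Exact representations}

Schmidt-Hieber \cite[Theorem 2]{SH21} writes every Lipschitz function on $\Omega$ as $g\circ f$, where $f$ is additive with values in the Cantor set. That set has dimension $\log2/\log3$, and $g$ is H\"older on it with exponent $\log2/(s\log3)$. The ratio of exponent to dimension is $1/s$. One might hope to reach $\beta/s$ for smoother targets by changing the components. The next result rules out any improvement for $\beta<s$.

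\begin{theorem}\label{KA}
For $1\le\beta<s$ there is $F\in\cH^\beta$ with the following property. Suppose that $F=g\circ f$ on $\Omega$, where $f$ is additive with bounded range $K$ and $|g(t)-g(t')|\le C|t-t'|^\alpha$ on $K$ for some $C,\alpha>0$. Then
\[
\alpha\le\frac{\overline{\dim}\,K}{s}\le\frac1s,
\]
where $\overline{\dim}$ is the upper box dimension.
\end{theorem}

\pf Take $\gamma\in(\beta,s)$ and $\theta=1/8$ in Lemma \ref{flat}. For each large $n\in\D$, the event $\Phi_{n,0}\le n^s/4$ has probability at least $1/2$. By the reverse Fatou lemma, it occurs for infinitely many $n$ with positive probability. Fix such a realization and let $F=U/L$.

For these $n$, at least $n^s/2$ steps in the order of $f$ are not flat. By the H\"older condition, each of them increases $f$ by at least $cn^{-1/\alpha}$. Thus $K$ contains $n^s/2$ points at mutual distance at least $cn^{-1/\alpha}$, and $\overline{\dim}\,K\ge s\alpha$. \epf

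\section{Conclusions}

A learned link lets an additive model approximate any smooth interaction in $L^q$. For $1\le\beta<s$ and $\beta\le r+1$, the worst-case cost is of exact order $\varepsilon^{-(s-1+1/\beta)}$ hidden units, and no choice of components reduces it. The bounds do not match in two ranges. For $s<\beta\le r+1$, we know only that the exponent lies between $s-2+1/\beta$ and $s-1+1/\beta$. For $\beta>r+1$, the lower bounds still hold, while our upper exponent stays at $s-1+1/(r+1)$. The exact exponents in these ranges remain open.

\begin{thebibliography}{99}
\bibitem{HT} T.~Hastie and R.~Tibshirani, \emph{Generalized Additive Models}. Chapman and Hall, 1990.
\bibitem{HM} J.~L. Horowitz and E.~Mammen, ``Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions,'' \emph{Ann. Statist.}, vol.~35, 2007.
\bibitem{BB} Y.~Baraud and L.~Birg\'e, ``Estimating composite functions by model selection,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~50, 2014.
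\bibitem{SH20} J.~Schmidt-Hieber, ``Nonparametric regression using deep neural networks with ReLU activation function,'' \emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{Yuan} P.~Yuan, X.~You, H.~Chen, X.~Zhang, and Q.~Peng, ``Generalized sparse additive model with unknown link function,'' arXiv:2410.06012, 2024.
\bibitem{Buck} R.~C. Buck, ``Nomographic functions are nowhere dense,'' \emph{Proc. Amer. Math. Soc.}, vol.~85, 1982.
\bibitem{LMS} S.~Limmer, J.~Mohammadi, and S.~Sta\'nczak, ``A simple algorithm for approximation by nomographic functions,'' arXiv:1504.05474, 2015.
\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang, ``Nonlinear approximation via compositions,'' \emph{Neural Networks}, vol.~119, 2019.
\bibitem{SH21} J.~Schmidt-Hieber, ``The Kolmogorov--Arnold representation theorem revisited,'' \emph{Neural Networks}, vol.~137, 2021.
\bibitem{Maiorov} V.~E. Maiorov, ``On best approximation by ridge functions,'' \emph{J. Approx. Theory}, vol.~99, 1999.
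\bibitem{Yarotsky} D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol.~94, 2017.
\bibitem{Ni} Y.~Ni, Y.~Guo, J.~Luo, W.~Wu, and L.~Huang, ``Kolmogorov--Arnold networks: Curse of dimensionality and structural bias,'' arXiv:2610.21480, 2026.
\bibitem{Nagler} T.~Nagler, ``Optimal approximation of smooth functions by ReLU neural networks,'' arXiv:2610.22693, 2026.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol.~18, 1995.
\bibitem{Janson} S.~Janson, ``Large deviations for sums of partly dependent random variables,'' \emph{Random Structures Algorithms}, vol.~24, 2004.
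\bibitem{Fredman} M.~L. Fredman, ``How good is the information theory bound in sorting?'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\end{thebibliography}

\end{document}
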